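\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Be}{\mathsf{Be}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\hr}{\leq_{\mathrm{hr}}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\title{\bf Ordering stick-breaking processes with tied length variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how ties among the length variables of a stick-breaking process affect the clusters it generates. When the distinct length variables are independent $\Be(1,\theta)$, we show that for every pattern of ties and every sample size the expected number of clusters lies between those of the Dirichlet and Geometric processes. For length variables driven by a Dirichlet process we prove that this expectation increases strictly with the tie probability, which settles a conjecture of Gil-Leyva and Mena. Monotonicity extends to a broad class of normalized random measures and to lazy Markov length variables, and all comparisons hold for every additive concave functional of the weights. Counterexamples show that the bounds can fail for other Beta marginals and for general exchangeable length variables.
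\end{abstract}

\section{Introduction}

A discrete non-parametric prior is chosen, to a large extent, for the way in which it clusters data. The usual summary of this behaviour is the number $K_n$ of distinct values in a sample of size $n$. For the Dirichlet process \citep{F73} with total mass parameter $\theta$ one has $\E[K_n]=\sum_{i=0}^{n-1}\theta/(\theta+i)$, so the effect of the parameter is evident. For many other priors even the direction in which a parameter acts on $K_n$ is known only from simulation.

This is notably the case for stick-breaking priors. These are laws of random probability measures $\mu=\sum_{j\geq1}w_j\delta_{\xi_j}$, whose atoms are i.i.d.\ from a diffuse distribution $\mu_0$, independently of the weights $W=(w_j)_{j\geq1}$, and where
\begin{equation}\label{eq:sb}
w_j=v_j\prod_{i<j}(1-v_i),\qquad j\geq1,
\end{equation}
for some $[0,1]$-valued length variables $(v_i)_{i\geq1}$. Independent $\Be(1,\theta)$ length variables give the Dirichlet process \citep{S94}, and identical ones give the Geometric process \citep{FMW10}. \citet{GM23} connected the two models by means of exchangeable length variables. In their main example, the Dirichlet driven stick-breaking process (DSB), the $v_i$ are sampled from a Dirichlet process with total mass parameter $\beta$ and base measure $\Be(1,\theta)$. Two length variables then coincide with probability $1/(1+\beta)$, and the Geometric and Dirichlet processes correspond to $\beta=0$ and $\beta=\infty$. On the basis of simulations they conjectured (Section 5.1.2 of the arXiv version) that
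\begin{equation}\label{eq:conj}
\E\big[K_n^{(\infty,\theta)}\big]\leq\E\big[K_n^{(\beta_2,\theta)}\big]\leq\E\big[K_n^{(\beta_1,\theta)}\big]\leq\E\big[K_n^{(0,\theta)}\big],\qquad 0<\beta_1<\beta_2 .
\end{equation}
In words, stronger dependence among the length variables should produce more clusters.

The theory available for such questions is mostly asymptotic. The growth of $K_n$ is well understood for i.i.d.\ length variables \citep{G04,GIM10} and for Geometric processes \citep{DMP22}. \citet{PDM23} compare DSBs with Geometric processes in Kullback--Leibler divergence, and \citet{GLMP26} introduce Markov length variables, for which they study $K_n$ by simulation. To our knowledge \eqref{eq:conj} has remained open.

Here we prove \eqref{eq:conj} as a consequence of two general results. The first is that the Dirichlet and Geometric processes are the unique extremes among \emph{all} ways of tying $\Be(1,\theta)$ length variables, with no exchangeability or Markov assumption. The second is a comparison theorem for length variables driven by normalized random measures, which covers the Dirichlet, inverse-Gaussian and generalized gamma cases and, by mixing, Pitman--Yor processes with non-negative strength parameter. Both results order $\E[\sum_j\phi(w_j)]$ for every concave $\phi$ at once. The proof has three steps. We express these expectations as positive linear functionals of a sequence of $[0,1]$-valued functions attached to the ties. We then rearrange exchangeable ties into consecutive runs without changing these functions. Finally, we show by a sign-change argument that deleting runs increases them.

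The paper is organized as follows. Section~\ref{sec:pre} introduces the order used to compare priors. Section~\ref{sec:tied} treats arbitrary ties, and Section~\ref{sec:nrm} those generated by normalized random measures. Section~\ref{sec:ex} specializes the results to DSBs and other models, and Section~\ref{sec:counter} shows that several natural extensions are false. Proofs of the main results are given in the appendix.

\section{Preliminaries}\label{sec:pre}

For random weights $W=(w_j)_{j\geq1}$ that sum to one, define
\[
C(t)=\E\bigg[\sum_{j\geq1}w_j\wedge t\bigg],\qquad 0<t<1 .
\]
This function is bounded and concave, hence continuous. A continuous concave function $\phi$ on $[0,1]$ with $\phi(0)=0$ can be written as $\phi(x)=x\phi(1)+\int_{(0,1)}(x\wedge t-xt)\,\eta(dt)$, where $\eta=-\phi''$ is a positive measure. Therefore
\begin{equation}\label{eq:phi}
\E\bigg[\sum_{j\geq1}\phi(w_j)\bigg]=\phi(1)+\int_{(0,1)}\{C(t)-t\}\,\eta(dt).
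\end{equation}
Given a second sequence $W'$, with function $C'$, we write $W\preceq W'$ if $C\leq C'$, and $W\prec W'$ if in addition $C\neq C'$. By \eqref{eq:phi}, $W\preceq W'$ means that $\E[\sum_j\phi(w_j)]\leq\E[\sum_j\phi(w'_j)]$ for every such $\phi$. It is thus an averaged form of majorization; see \citet{P18} for related orders of diversity.

The choice $\phi(x)=1-(1-x)^n$ gives
\begin{equation}\label{eq:Kn}
\E[K_n]=n(n-1)\int_0^1C(t)(1-t)^{n-2}\,dt,\qquad n\geq2 .
\end{equation}
Hence $W\prec W'$ implies $\E[K_n]<\E[K'_n]$ for every $n\geq2$. Other choices of $\phi$ show that $\preceq$ increases the expected entropy of the weights, and decreases both $\Prob[K_n=1]=\E[\sum_jw_j^n]$ and the prior variance $\Var(\mu(A))=\mu_0(A)\{1-\mu_0(A)\}\E[\sum_jw_j^2]$. Since $C$ is linear in the law of $W$, the order is preserved by mixing, for instance over a prior on $\theta$.

We also need the hazard rate order. For a distribution $p$ on $\N=\{1,2,\ldots\}$ let $\bar p(k)=\sum_{l\geq k}p(l)$. We write $p\hr q$ if $\bar p(k)=c_k\bar q(k)$ for some non-increasing sequence $c_k\geq0$. As $c_1=1$, this implies $\bar p\leq\bar q$.

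\section{Stick-breaking processes with tied length variables}\label{sec:tied}

Fix $\theta>0$ and let $\nu_0=\Be(1,\theta)$. A \emph{tie pattern} is any random partition $\Pi$ of $\N$. Given $\Pi$, attach to its blocks i.i.d.\ variables with law $\nu_0$, let $v_j$ be the variable attached to the block of $j$, and define $W$ by \eqref{eq:sb}. Length variables driven by a species sampling process with base measure $\nu_0$ are of this form, with $\Pi$ exchangeable \citep{P96}. The partition into singletons gives the Dirichlet weights $W^{\Dir}$, and the partition with one block gives the Geometric weights $W^{\Geo}$.

As in the renewal approach of \citet{G04}, we follow the breaking on a logarithmic scale. Put
\[
S_j=-\sum_{i\leq j}\log(1-v_i),\qquad \tau(a)=\min\{j:S_j>a\},\quad a\geq0,
\]
so that the remaining length first falls below $e^{-a}$ at break $\tau(a)$. The \emph{rank} $r_j$ of $j$ is the number of indices $i\leq j$ in the block of $j$. Lastly, for $v\sim\nu_0$ and $m\geq1$, let
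\[
\kappa_m(t)=\E\big[(1-v)^m\,\Ind\{v(1-v)^m<t\leq v(1-v)^{m-1}\}\big],\qquad t>0 .
\]
These functions are non-negative and do not depend on the tie pattern.

\begin{theo}\label{theo:rep}
For every tie pattern the weights sum to one almost surely, and the following hold.
\begin{itemize}
\item[i)] For each $m\geq1$ there is a measurable function $J_m:[0,\infty)\to[0,1]$, unique up to null sets, such that
\[
\Prob[r_{\tau(a)}>m]=\frac{\theta}{m}\int_0^ae^{-\theta(a-x)/m}J_m(x)\,dx,\qquad a\geq0 .
\]
\item[ii)] $J_1=0$ almost everywhere if and only if $\Pi$ consists of singletons almost surely, and $J_1=1$ almost everywhere if and only if $\Pi$ has one block almost surely.
\item[iii)] If $C^{\Dir}$ denotes the function $C$ of the Dirichlet weights, then for $0<t<1$,
\begin{equation}\label{eq:rep}
C(t)=C^{\Dir}(t)+\sum_{m\geq1}\int_0^\infty J_m(a)\,e^{-a}\kappa_m(te^a)\,da .
\end{equation}
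\end{itemize}
\end{theo}

We call $(J_m)_{m\geq1}$ the \emph{profile} of the tie pattern.

\begin{rem}\label{rem:crit}
If two profiles satisfy $J_m\leq J'_m$ for all $m$, then $W\preceq W'$ by \eqref{eq:rep}. If moreover $J_1<J'_1$ on a set of positive measure, then $W\prec W'$. Indeed, \eqref{eq:Kn} and \eqref{eq:rep} give
\[
\E[K_2]=\frac{2\theta+1}{\theta+1}+2\sum_{m\geq1}\E\big[v^2(1-v)^{2m-1}\big]\int_0^\infty e^{-2a}J_m(a)\,da .
\]
\end{rem}

The Dirichlet process has $J_m=0$ for every $m$. For the Geometric process $\Prob[r_{\tau(a)}>m]=\Prob[S_m\leq a]=1-e^{-\theta a/m}$, so $J_m=1$ for every $m$. This yields our first comparison.

\begin{cor}\label{cor:extremes}
For every tie pattern, $W^{\Dir}\preceq W\preceq W^{\Geo}$. In particular, for every $n\geq2$,
\[
\sum_{i=0}^{n-1}\frac{\theta}{\theta+i}\;\leq\;\E[K_n]\;\leq\;\sum_{j\geq1}\E\Big[1-\big\{1-v(1-v)^{j-1}\big\}^n\Big].
\]
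The first inequality is strict unless the length variables are almost surely distinct, and the second is strict unless they are almost surely identical.
\end{cor}

To compare intermediate models we use patterns whose blocks are intervals. Given $\N$-valued random variables $k_1,k_2,\ldots$, the pattern with \emph{runs} $(k_i)_{i\geq1}$ has blocks $\{1,\ldots,k_1\}$, $\{k_1+1,\ldots,k_1+k_2\}$, and so on. Let $k(a)$ be the length of the run that contains $\tau(a)$.

\begin{lem}\label{lem:runs}
A pattern of runs has profile $J_m(a)=\E[(1-m/k(a))_+]$.
\end{lem}

For patterns of runs we always use this version of the profile. The next result says that, when later runs tend to be longer, deleting runs produces more clusters.

\begin{theo}\label{theo:delete}
Let $k_i\sim p_i$ be independent, and let $(J_m)$ be the profile of the pattern with runs $(k_i)_{i\geq1}$.
\begin{itemize}
\item[i)] Let $I\subseteq\N$ be infinite, and suppose that $p_i\hr p_j$ whenever $i<j$ and $j\in I$. If $(J'_m)$ is the profile of the pattern with runs $(k_i)_{i\in I}$, then $J_m\leq J'_m$ and $J'_m$ is non-decreasing, for every $m$.
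\item[ii)] Suppose that $p_i\hr q$ for all $i$. If $(J'_m)$ is the profile of the pattern with i.i.d.\ runs of law $q$, then $J_m\leq J'_m$ for every $m$.
\end{itemize}
\end{theo}

For i.i.d.\ runs, $\theta(1-J_1)$ is the renewal density of a mixture of exponential laws, and its monotonicity in $a$ is classical; see \citet{B80}. The difficulty in part (i) is that the laws $p_i$ vary and the sequence $(k_i)$ is not monotone, so that a deletion may well decrease $k(a)$ on a given sample path.

\section{Length variables driven by normalized random measures}\label{sec:nrm}

Let $\ell:(0,\infty)\to(0,\infty)$ satisfy
\begin{equation}\label{eq:levy}
\int_0^\infty x^{-1}\ell(x)\,dx=\infty,\qquad\int_0^\infty(1\wedge x^{-1})\,\ell(x)\,dx<\infty .
\end{equation}
Let $(x_i)$ be the points of a Poisson process with intensity $x^{-1}\ell(x)\,dx$, and independently let $(v_i^*)$ be i.i.d.\ from $\nu_0$. Then $\nu=\sum_ix_i\delta_{v_i^*}/\sum_ix_i$ is a homogeneous normalized random measure with independent increments \citep{RLP03}. We take the length variables to be conditionally i.i.d.\ from $\nu$, denote their stick-breaking weights by $W_\ell$, and write $\rho_\ell=\Prob[v_1=v_2]$ for the tie probability.

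Every block of this tie pattern is infinite. Nevertheless, its profile can be matched by a pattern of finite runs. For $u>0$ and $k\geq1$ let
\begin{equation}\label{eq:Lambda}
\Lambda_k(u)=\int_0^\infty\frac{(ux)^{k-1}}{(k-1)!}e^{-ux}\ell(x)\,dx=\frac1u\,\E[\ell(\gamma_k/u)],
\end{equation}
where $\gamma_k$ is a sum of $k$ independent standard exponential variables. If $\ell$ is non-increasing, then $\Lambda_k(u)$ decreases to zero as $k\to\infty$. Also, $\psi(u)=\int_0^u\Lambda_1(y)\,dy=\int(1-e^{-ux})x^{-1}\ell(x)\,dx$ is finite and tends to infinity with $u$. A Poisson process on $(0,\infty)\times\N$ with intensity
\begin{equation}\label{eq:intensity}
\{\Lambda_k(u)-\Lambda_{k+1}(u)\}\,du,\qquad k\in\N,
\end{equation}
therefore has points $(u_i,k_i)_{i\geq1}$ that can be listed so that $u_1<u_2<\cdots$.

\begin{theo}\label{theo:feller}
If $\ell$ is non-increasing, the tie pattern of $W_\ell$ has the same profile as the pattern with runs $(k_i)_{i\geq1}$. Moreover, $\Prob[k_1\geq2]=\rho_\ell$.
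\end{theo}

The idea of arranging blocks as runs comes from the Feller coupling \citep{Fe45,ABT92}. When $\nu$ is a Dirichlet process, \eqref{eq:intensity} is, after a change of variable, the Poisson process of records and spacings of \citet{NP19}, who also note that superposition couples all values of the total mass. Run representations of stable and Pitman--Yor partitions appear in \citet{P97} and \citet{GP05}, and $u$ is analogous to the latent variable of \citet{JLP09}.

The intensity \eqref{eq:intensity} is linear in $\ell$, so lowering the total mass amounts to deleting runs. Combined with Theorem~\ref{theo:delete}, this gives the main comparison theorem.

\begin{theo}\label{theo:main}
Let $\ell_1$ and $\ell_2$ satisfy \eqref{eq:levy}. Suppose that $y\mapsto\log\ell_1(e^y)$ is concave and that $\ell_2=h\ell_1$ for a non-increasing function $h\geq1$. Then $W_{\ell_2}\preceq W_{\ell_1}$. If $\rho_{\ell_1}\neq\rho_{\ell_2}$, then $W_{\ell_2}\prec W_{\ell_1}$.
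\end{theo}

A constant $h$ corresponds to an increase of the total mass parameter. Under the same concavity assumption, the lower bound of Corollary~\ref{cor:extremes} holds for each increment of $\E[K_n]$.

\begin{cor}\label{cor:new}
If $y\mapsto\log\ell(e^y)$ is concave, then a size-biased pick from $W_\ell$ is stochastically smaller than a $\Be(1,\theta)$ variable. In particular, $\Prob[K_{n+1}=K_n+1]\geq\theta/(\theta+n)$ for every $n\geq1$.
\end{cor}

\section{Examples}\label{sec:ex}

\subsection{Dirichlet driven stick-breaking processes}\label{sec:dsb}

The Dirichlet process with total mass parameter $\beta$ corresponds to $\ell(x)=\beta e^{-x}$. Here $\log\ell(e^y)=\log\beta-e^y$ is concave, and the tie probability is $\rho=1/(1+\beta)$. Writing $W^{(\beta,\theta)}$ for the weights of the DSB, Corollary~\ref{cor:extremes} and Theorem~\ref{theo:main} give the following.

\begin{cor}\label{cor:dsb}
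For every $\theta>0$ and $0<\beta_1<\beta_2<\infty$,
\[
W^{\Dir}\prec W^{(\beta_2,\theta)}\prec W^{(\beta_1,\theta)}\prec W^{\Geo}.
\]
In particular, conjecture \eqref{eq:conj} holds, and all its inequalities are strict for $n\geq2$.
\end{cor}

\begin{rem}\label{rem:cont}
By the Ewens sampling formula, the law of the ties among $v_1,\ldots,v_j$ is continuous in $\rho\in[0,1]$, and hence so are $\E[w_j\wedge t]$ and $\E[w_j]$. Since $w_j\wedge t\leq w_j$ and $\sum_j\E[w_j]=1$, the generalized dominated convergence theorem shows that $C(t)$, and thus $\E[K_n]$, is continuous in $\rho$. Consequently, for fixed $\theta$ and $n\geq2$, any prior guess of $\E[K_n]$ within the bounds of Corollary~\ref{cor:extremes} is matched by exactly one tie probability. No other way of tying the length variables can reach a value outside this range.
\end{rem}

\subsection{Other driving measures and Markov length variables}

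Normalized generalized gamma processes have $\ell(x)=\beta x^{-\alpha}e^{-x}$ with $0<\alpha<1$, and $\alpha=1/2$ is the normalized inverse-Gaussian process. As $\log\ell(e^y)=\log\beta-\alpha y-e^y$ is concave, the corresponding weights decrease with $\beta$ in the order $\preceq$.

Next let $\nu$ be a Pitman--Yor process with base measure $\nu_0$, discount $\alpha\in(0,1)$ and strength $\beta$, and denote the stick-breaking weights it drives by $W_{\alpha,\beta}$. Its tie probability is $(1-\alpha)/(1+\beta)$. For $\beta>0$, Proposition 21 of \citet{PY97} represents $\nu$ as the mixture of the normalized random measures with
\[
\ell(x)=\frac{G\alpha}{\Gamma(1-\alpha)}\,x^{-\alpha}e^{-x},
\]
where $G$ is a Gamma variable with shape $\beta/\alpha$ and unit scale. Given $0<\beta_1<\beta_2$, couple the Gamma variables so that $G_1\leq G_2$ and apply Theorem~\ref{theo:main} conditionally. The conditional tie probabilities differ with positive probability, because their means differ. Hence
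\[
W_{\alpha,\beta_2}\prec W_{\alpha,\beta_1},\qquad0\leq\beta_1<\beta_2,
\]
where the case $\beta_1=0$ follows by continuity, as in Remark~\ref{rem:cont}. When $\beta=0$ the process $\nu$ is normalized stable, with $\ell(x)=x^{-\alpha}$. The runs of Theorem~\ref{theo:feller} are then i.i.d.\ with $\bar p(k)=\prod_{i<k}(1-\alpha/i)$. These laws decrease with $\alpha$ in the hazard rate order, so Theorem~\ref{theo:delete}(ii) gives $W_{\alpha_2,0}\preceq W_{\alpha_1,0}$ for $\alpha_1<\alpha_2$.

Finally, consider the lazy Markov stick-breaking process of \citet{GLMP26} with $\Be(1,\theta)$ marginals. Here $v_{j+1}=v_j$ with probability $\rho$, and otherwise $v_{j+1}$ is a new draw from $\nu_0$. For $\rho<1$ the runs are i.i.d.\ with $\bar p(k)=\rho^{k-1}$. By Theorem~\ref{theo:delete}(ii) and Corollary~\ref{cor:extremes}, $\E[K_n]$ is again non-decreasing in $\rho\in[0,1]$.

\section{Counterexamples}\label{sec:counter}

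One might expect the preceding results to reflect a general principle, according to which positive dependence among the length variables always creates clusters. The next result rules out four versions of such a principle.

\begin{prop}\label{prop:counter}
\leavevmode
\begin{itemize}
\item[a)] For every sufficiently large $c$ there is an $n$ such that $\E[K_n]$ is strictly larger for independent $\Be(c,c)$ length variables than for identical ones.
\item[b)] For every $\theta$ there are exchangeable length variables with $\Be(1,\theta)$ marginals for which $\E[K_2]$ is strictly smaller than for the Dirichlet process.
\item[c)] Let $W^{(1)}$ and $W^{(2)}$ have length variables driven by the species sampling processes
\[
\nu^{(1)}=\tfrac12\nu_0+\tfrac12\delta_{v_1^*},\qquad\nu^{(2)}=\tfrac12\nu_0+\tfrac14\delta_{v_1^*}+\tfrac14\delta_{v_2^*}.
\]
Then $W^{(2)}\preceq W^{(1)}$ fails for all large $\theta$, although the first tie pattern is obtained from the second by merging two blocks.
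\item[d)] For every $\theta>0$ and $0\leq\beta<\infty$, and all large $n$, $K_n^{(\beta,\theta)}$ is not stochastically larger than $K_n^{(\infty,\theta)}$.
\end{itemize}
\end{prop}

Part (a), which exploits the logarithmic periodicity of geometric frequencies \citep{K67}, shows that \eqref{eq:conj} is false for general Beta base measures. Part (b) shows that Corollary~\ref{cor:extremes} depends on the dependence being created by ties. By part (c), Corollary~\ref{cor:dsb} does not follow merely from the fact that smaller values of $\beta$ give coarser tie patterns. Part (d) shows that the comparison of means cannot be upgraded to stochastic order.

\section{Final comments}

For DSBs the tie probability acts on the expected number of clusters in one direction at every sample size, and it sweeps the whole range attainable by tying $\Be(1,\theta)$ length variables. Two questions are left open. For Pitman--Yor driven processes we have not proved monotonicity in $\beta\in(-\alpha,0)$, nor in $\alpha$ when $\beta\neq0$, although the bounds of Corollary~\ref{cor:extremes} hold throughout. Also, our method concerns additive functionals of the weights, and it does not decide whether $K_n^{(\beta,\theta)}$ is monotone in the increasing convex order.

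\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{A family of integral operators}\label{sec:op}

Fix $m\in\N$. For a measurable $H:[0,\infty)\to[0,1]$, an integer $k\geq1$ and a distribution $p$ on $\N$, define
\[
T_kH(a)=\Big(1-\frac mk\Big)_+e^{-a/k}+\frac1k\int_0^ae^{-(a-x)/k}H(x)\,dx,\qquad T_pH=\sum_{k\geq1}p(k)\,T_kH .
\]
The function $T_pH$ takes values in $[0,1]$, and $H_1\leq H_2$ implies $T_pH_1\leq T_pH_2$. Let $\cH(p)$ be the set of continuously differentiable, non-decreasing functions $H:[0,\infty)\to[0,1]$ such that $T_pH\leq H$. It contains the constant function $1$. The following lemma is proved by counting sign changes, in the manner of \citet{K68}.

\begin{lem}\label{lem:op}
Let $H\in\cH(q)$.
\begin{itemize}
\item[a)] If $p\hr q$, then $H\in\cH(p)$.
\item[b)] $T_qH\in\cH(q)$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $a\geq0$, write $\dot H$ for the derivative of $H$, and put $D_k=H(a)-T_kH(a)$, so that $|D_k|\leq1$. Integration by parts gives $D_k=d(1/k)$, where
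\[
d(y)=e^{-ay}\bigg\{H(0)-(1-my)_++\int_0^ae^{xy}\dot H(x)\,dx\bigg\},\qquad0<y\leq1 .
\]
Since $\dot H\geq0$, the expression in braces is non-decreasing in $y$. Hence there is $y_0\in[0,1]$ such that
\begin{equation}\label{eq:sign}
(1/k-y_0)D_k\geq0,\qquad k\geq1 .
\end{equation}
Furthermore, $d$ is continuous and, for $y\neq1/m$,
\[
-e^{ay}\dot d(y)=aH(0)-a(1-my)_+-m\Ind\{y<1/m\}+\int_0^a(a-x)e^{xy}\dot H(x)\,dx .
\]
Every term on the right is non-decreasing in $y$. Thus $d$ is first non-decreasing and then non-increasing, where either part may be absent, and the same is true of the sequence $D_1,D_2,\ldots$. Set $D_0=0$ and $\Delta_k=D_k-D_{k-1}$, and note that $\Delta_1=d(1)\geq0$ because $m\geq1$. It follows that for some $k_0\in\N\cup\{\infty\}$ we have $\Delta_k\geq0$ for $k\leq k_0$ and $\Delta_k\leq0$ for $k>k_0$. In particular $\sum_k|\Delta_k|<\infty$.

(a) Summation by parts gives $H(a)-T_pH(a)=\sum_k\bar p(k)\Delta_k$, which is non-negative if $k_0=\infty$. Otherwise write $\bar p(k)=c_k\bar q(k)$ with $c_k\geq0$ non-increasing. Then $(c_k-c_{k_0})\Delta_k\geq0$ for all $k$, so
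\[
\sum_{k\geq1}\bar p(k)\Delta_k\geq c_{k_0}\sum_{k\geq1}\bar q(k)\Delta_k=c_{k_0}\{H(a)-T_qH(a)\}\geq0 .
\]

(b) The derivative of $T_kH$ is $(H-T_kH)/k$, which is continuous and bounded by one in absolute value. Hence $T_qH$ is continuously differentiable, and by \eqref{eq:sign} its derivative at $a$ is
\[
\sum_{k\geq1}q(k)\frac{D_k}{k}\geq y_0\sum_{k\geq1}q(k)D_k=y_0\{H(a)-T_qH(a)\}\geq0 .
\]
Finally, $T_qH\leq H$ implies $T_q(T_qH)\leq T_qH$.
\end{proof}

\section{Proof of main results}

Throughout this section, for $s>0$ and integers $k\geq0$, we write
\[
f_k=f_k(s)=\E\big[(1-v)^{ks}\big]=\frac{\theta}{\theta+ks},\qquad v\sim\Be(1,\theta).
\]
This is the Laplace transform of the exponential law with mean $k/\theta$. We shall use the identities
\begin{equation}\label{eq:f}
\frac{f_{k-1}-f_k}{s}=\frac{f_{k-1}f_k}{\theta},\qquad\frac{1}{sf_m}=\frac1s+\frac m\theta,\qquad\frac{f_k}{f_m}=\frac mk+\Big(1-\frac mk\Big)f_k .
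\end{equation}
For $k\geq m$ the last one shows that $f_k/f_m$ is the Laplace transform of a probability measure, which is the familiar self-decomposability of the exponential law.

\subsection{Proof of Theorem \ref{theo:rep}}

\begin{proof}
Suppose first that $\Pi$ is deterministic. Let $n_B(j)=|B\cap\{1,\ldots,j\}|$ for each block $B$, and put
\[
L_j=\E\big[e^{-sS_j}\big]=\prod_{B}f_{n_B(j)},\qquad Y_j=\prod_{B\not\ni j}f_{n_B(j)} .
\]
Since $\prod_B(1+sn_B(j)/\theta)\geq1+sj/\theta$, we have $L_j\to0$. Thus $S_j\to\infty$ almost surely, and the weights sum to one. Moreover $L_{j-1}=Y_jf_{r_j-1}$ and $L_j=Y_jf_{r_j}$, so that
\begin{equation}\label{eq:tau}
\int_0^\infty e^{-sa}\,\Prob[\tau(a)=j]\,da=\frac{L_{j-1}-L_j}{s}=\frac1\theta\,Y_jf_{r_j-1}f_{r_j}.
\end{equation}

(i) Let $\hat F_m(s)$ be the Laplace transform of $F_m(a)=\Prob[r_{\tau(a)}>m]$. By \eqref{eq:tau},
\begin{equation}\label{eq:lower}
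\frac{\hat F_m}{f_m}=\frac1\theta\sum_{j:\,r_j>m}Y_j\,f_{r_j-1}\,\frac{f_{r_j}}{f_m},
\end{equation}
and by \eqref{eq:f} this is the Laplace transform of a positive measure on $[0,\infty)$. We claim that the same is true of $1/s-\hat F_m/f_m$. This is clear if no index has rank $m$, for then $F_m=0$. Otherwise let $i$ be the first index of rank $m$. All $j\leq i$ have $r_j\leq m$, so \eqref{eq:tau} gives
\[
\frac1s-\hat F_m=\frac{1-Y_if_m}{s}+\frac1\theta\sum_{j>i:\,r_j\leq m}Y_jf_{r_j-1}f_{r_j}.
\]
Dividing by $f_m$, subtracting $m/\theta$ and using \eqref{eq:f}, we obtain
\begin{equation}\label{eq:upper}
\frac1s-\frac{\hat F_m}{f_m}=\frac{1-Y_i}{s}+\frac1\theta\sum_{j>i:\,r_j\leq m}\frac{Y_j}{f_m}\,f_{r_j-1}f_{r_j}.
\end{equation}
The first term on the right is the Laplace transform of a survival function. An index $j>i$ with $r_j\leq m$ cannot belong to the block of $i$, so $Y_j$ contains a factor $f_k$ with $k\geq m$. Hence $Y_j/f_m$ is the Laplace transform of a probability measure, and the claim follows.

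For random $\Pi$, average the two measures just constructed over the law of $\Pi$. We obtain positive measures with transforms $\hat F_m/f_m$ and $1/s-\hat F_m/f_m$. Their sum is Lebesgue measure, so the first has a density $J_m$ with values in $[0,1]$. As $F_m$ is right-continuous, the identity $\hat F_m=f_m\hat J_m$ is equivalent to the convolution formula in (i), and it determines $J_m$ almost everywhere.

(ii) For $m=1$, the right side of \eqref{eq:lower} vanishes if and only if all ranks equal one. In \eqref{eq:upper} we have $i=1$ and $Y_1=1$, so the right side vanishes if and only if no $j>1$ has rank one. Averaging over $\Pi$ proves (ii).

(iii) Let $s>1$ and $b_m=B(s-1,\theta+1+(m-1)s)$, where $B(\cdot,\cdot)$ is the Beta function. For deterministic $\Pi$ and an index $j$ of rank $m$, write $z=\theta+(m-1)s$. Then
\[
\E[w_j^s]=Y_j\,\theta B(s+1,z),\qquad L_{j-1}-L_j=Y_j\,\frac{\theta s}{z(z+s)},
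\]
and the ratio of these quantities is $\Gamma(s)\Gamma(z+1)/\Gamma(z+s)=(s-1)b_m$. Now $1-C(t)=\E[\sum_j(w_j-t)_+]$ and $\int_0^1t^{s-2}(w-t)_+\,dt=w^s/\{s(s-1)\}$. Together with \eqref{eq:tau}, this gives
\begin{equation}\label{eq:mellin}
\int_0^1t^{s-2}\{1-C(t)\}\,dt=\int_0^\infty e^{-sa}\,\E\big[b_{r_{\tau(a)}}\big]\,da=\frac{b_1}{s}-\sum_{m\geq1}(b_m-b_{m+1})\hat F_m(s).
\end{equation}
By averaging, \eqref{eq:mellin} also holds for random $\Pi$. For the Dirichlet process its right side equals $b_1/s$. On the other hand,
\begin{align*}
\int_0^\infty t^{s-2}\kappa_m(t)\,dt
&=\frac{1}{s-1}\,\E\Big[(1-v)^mv^{s-1}\big\{(1-v)^{(m-1)(s-1)}-(1-v)^{m(s-1)}\big\}\Big]\\
&=\frac{\theta}{s-1}\big\{B(s,\theta+1+(m-1)s)-B(s,\theta+ms)\big\}
=f_m\,(b_m-b_{m+1}).
\end{align*}
Since $\hat F_m=f_m\hat J_m$, and $\kappa_m$ vanishes on $(1,\infty)$, Tonelli's theorem yields
\[
(b_m-b_{m+1})\hat F_m(s)=\int_0^1t^{s-2}\int_0^\infty J_m(a)\,e^{-a}\kappa_m(te^a)\,da\,dt .
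\]
Thus both sides of \eqref{eq:rep} have the same finite integrals against $1,t,t^2,\ldots$, and they agree almost everywhere on $(0,1)$. Each $\kappa_m$ is bounded and continuous, and vanishes for $t>1/m$ because $mv(1-v)^{m-1}\leq1$. The sum in \eqref{eq:rep} is therefore locally finite and continuous, so equality holds for every $t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:runs}}

\begin{proof}
We may condition on the runs. Let $P_i=\prod_{l<i}f_{k_l}$. By \eqref{eq:tau}, the probability that $\tau(a)$ lies in run $i$ has Laplace transform $P_i(1-f_{k_i})/s$. The contribution of run $i$ to $\hat F_m/f_m$ is zero if $k_i\leq m$. Otherwise, by \eqref{eq:f}, it is
\[
P_i\,\frac{f_m-f_{k_i}}{sf_m}=\Big(1-\frac{m}{k_i}\Big)P_i\,\frac{1-f_{k_i}}{s}.
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{theo:delete}}

\begin{proof}
Changing $\theta$ only rescales the variable $a$, so let $\theta=1$, and fix $m$. Then $\tau(a)$ lies in run $i$ if and only if $\sigma_{i-1}\leq a<\sigma_i$, where $\sigma_i=k_1e_1+\cdots+k_ie_i$ and the $e_l$ are i.i.d.\ standard exponential variables, independent of the runs. Conditioning on the first run and using induction on $N$, the operators of Appendix~\ref{sec:op} satisfy
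\begin{equation}\label{eq:iter}
T_{p_1}\cdots T_{p_N}1(a)=\E\big[(1-m/k(a))_+\Ind\{a<\sigma_N\}\big]+\Prob[\sigma_N\leq a].
\end{equation}
By Lemma~\ref{lem:runs}, the right side tends to $J_m(a)$ as $N\to\infty$.

(i) Fix $N$, put $G_{N+1}=H_{N+1}=1$, and for $i=N,\ldots,1$ define
\[
G_i=T_{p_i}G_{i+1},\qquad H_i=\begin{cases}T_{p_i}H_{i+1},&i\in I,\\ H_{i+1},&i\notin I.\end{cases}
\]
We claim that $H_i$ is non-decreasing and belongs to $\cH(p_l)$ for all $l<i$. This is true for $i=N+1$. Suppose it is true for $i+1$. If $i\notin I$ there is nothing to prove. If $i\in I$, then $H_i\in\cH(p_i)$ by Lemma~\ref{lem:op}(b), and hence $H_i\in\cH(p_l)$ for $l<i$ by Lemma~\ref{lem:op}(a).

The claim shows that $T_{p_i}H_{i+1}\leq H_{i+1}=H_i$ for $i\notin I$, while $T_{p_i}H_{i+1}=H_i$ for $i\in I$. Thus $G_{i+1}\leq H_{i+1}$ implies $G_i\leq T_{p_i}H_{i+1}\leq H_i$, and by induction $G_1\leq H_1$. As $N\to\infty$, \eqref{eq:iter} applied to the two patterns gives $G_1\to J_m$ and $H_1\to J'_m$ pointwise. Both assertions follow.

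(ii) Apply (i) to the laws $p_1,\ldots,p_N,q,q,\ldots$, with $I=\{N+1,N+2,\ldots\}$. The profile of this pattern is then at most $J'_m$. At the point $a$ it differs from $J_m(a)$ by at most $\Prob[\sigma_N\leq a]$, which tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{theo:feller}}

We use two standard identities for a Poisson process $\eta$ with diffuse intensity $Q$ \citep{LP17}. These are the Mecke equation, $\E[\sum_{z\in\eta}g(z,\eta\setminus\{z\})]=\int\E[g(z,\eta)]\,Q(dz)$ for $g\geq0$, and the formula $\E[\prod_{z\in\eta}g(z)]=\exp\{-\int(1-g)\,dQ\}$ for $0\leq g\leq1$.

\begin{proof}
By \eqref{eq:lower}, the profile of a tie pattern is determined by the functions
\[
A_m(s)=\E\bigg[\sum_{j:\,r_j=m}Y_j\bigg],\qquad m\geq1,
\]
so it suffices to show that these agree for the two patterns.

Given the points $(x_i)$, let $N_i$ be independent Poisson counting processes with rates $x_i$. Their superposition has finite rate, and the labels of its successive events are i.i.d.\ with probabilities proportional to $(x_i)$. Grouping the events by label therefore produces the tie pattern of $W_\ell$. If the $j$th event overall is the $m$th event of $N_i$ and occurs at time $u$, then $r_j=m$ and $Y_j=\prod_{l\neq i}f_{N_l(u)}$. The pairs $(x_i,N_i)$ form a Poisson process, and the $m$th event of a process of rate $x$ has density $x(ux)^{m-1}e^{-ux}/(m-1)!$. The two identities above give
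\begin{equation}\label{eq:Am}
A_m(s)=\int_0^\infty\Lambda_m(u)\,e^{-\Psi(u)}\,du,
\end{equation}
where, with $N$ a Poisson counting process of unit rate,
\[
\Psi(u)=\int_0^\infty\E\big[1-f_{N(ux)}\big]\,\frac{\ell(x)}{x}\,dx=\sum_{k\geq1}(f_{k-1}-f_k)\int_0^u\Lambda_k(y)\,dy .
\]
The last equality uses $1-f_n=\sum_{k\leq n}(f_{k-1}-f_k)$ and $\int\Prob[N(ux)\geq k]\,x^{-1}\ell(x)\,dx=\int_0^u\Lambda_k(y)\,dy$.

In the pattern of runs, run $i$ contains an index $j$ of rank $m$ exactly when $k_i\geq m$, and then $Y_j=\prod_{l:\,u_l<u_i}f_{k_l}$. Points with $k_i\geq m$ have intensity $\Lambda_m(u)\,du$. The same two identities give \eqref{eq:Am} with $\Psi(u)$ replaced by
\[
\int_0^u\sum_{k\geq1}\{\Lambda_k(y)-\Lambda_{k+1}(y)\}(1-f_k)\,dy,
\]
which equals $\Psi(u)$ by summation by parts.

Lastly, let $X=\sum_ix_i$. From $X^{-2}=\int_0^\infty ue^{-uX}du$ and the Mecke equation,
\[
\rho_\ell=\E\bigg[\sum_i\frac{x_i^2}{X^2}\bigg]=\int_0^\infty\Lambda_2(u)\,e^{-\psi(u)}\,du=\Prob[k_1\geq2].\qedhere
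\]
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}

\begin{proof}
Let $g(y)=\log\ell_1(e^y)$. If $g(y_1)<g(y_2)$ for some $y_1<y_2$, concavity would give $\int_{-\infty}^0e^{g(y)}dy<\infty$, contradicting \eqref{eq:levy}. Hence $\ell_1$ is non-increasing, and so are $\ell_2$ and $\ell_0=(h-1)\ell_1\geq0$.

Take independent Poisson processes with the intensities \eqref{eq:intensity} built from $\ell_0$ and $\ell_1$. Their superposition $(u_i,k_i)_{i\geq1}$ has the intensity built from $\ell_2$. Let $I$ be the set of indices of the points that come from $\ell_1$, which is almost surely infinite. By Theorem~\ref{theo:feller}, the profiles $(J_m^{(2)})$ and $(J_m^{(1)})$ associated with $\ell_2$ and $\ell_1$ are those of the runs $(k_i)_{i\geq1}$ and $(k_i)_{i\in I}$, respectively.

Condition on $(u_i)_{i\geq1}$ and $I$. The $k_i$ are then independent, and by \eqref{eq:Lambda} their laws satisfy
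\[
\bar p_i(k)=\frac{\E[g_i(\gamma_k)]}{\E[g_i(\gamma_1)]},\qquad g_i(x)=\begin{cases}\ell_1(x/u_i),&i\in I,\\ \ell_0(x/u_i),&i\notin I.\end{cases}
\]
Let $i<j$ with $j\in I$. Since $u_i<u_j$ and $g$ is concave, $\ell_1(x/u_i)/\ell_1(x/u_j)$ is non-increasing in $x$. It remains so after multiplication by $h(x/u_i)-1$. In either case $g_i=c\,g_j$ for a non-increasing function $c\geq0$. If $Z$ has density proportional to $x^{k-1}e^{-x}g_j(x)$, Chebyshev's association inequality gives
\[
\frac{\E[g_i(\gamma_{k+1})]}{\E[g_j(\gamma_{k+1})]}=\frac{\E[Zc(Z)]}{\E[Z]}\leq\E[c(Z)]=\frac{\E[g_i(\gamma_k)]}{\E[g_j(\gamma_k)]}.
\]
Thus $p_i\hr p_j$. Applying Theorem~\ref{theo:delete}(i) and averaging, we get $J_m^{(2)}\leq J_m^{(1)}$ for all $m$, and also that each $J_m^{(1)}$ is non-decreasing. Remark~\ref{rem:crit} yields $W_{\ell_2}\preceq W_{\ell_1}$.

For strictness let $k^*=k_{\min I}$. The hazard rate comparison shows that $\Prob[k_1\geq k]\leq\Prob[k^*\geq k]$ for all $k$. By Lemma~\ref{lem:runs} and Theorem~\ref{theo:feller},
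\[
J_1^{(1)}(0)-J_1^{(2)}(0)=\sum_{k\geq2}\frac{\Prob[k^*\geq k]-\Prob[k_1\geq k]}{k(k-1)}\geq\frac{|\rho_{\ell_1}-\rho_{\ell_2}|}{2}.
\]
Both profiles are right-continuous, by bounded convergence. If the tie probabilities differ, then $J_1^{(2)}<J_1^{(1)}$ on an interval, and Remark~\ref{rem:crit} gives $W_{\ell_2}\prec W_{\ell_1}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:new}}

\begin{proof}
The previous proof, with $h=1$, shows that each $J_m$ is non-decreasing. Substituting $x=te^a$ in \eqref{eq:rep}, we find that
\[
\frac{C(t)-C^{\Dir}(t)}{t}=\sum_{m\geq1}\int_t^1J_m\big(\log(x/t)\big)\,\frac{\kappa_m(x)}{x^2}\,dx
\]
is non-increasing in $t$. The right derivative of $C$ at $t$ is $\E[\,|\{j:w_j>t\}|\,]$. Hence a size-biased pick $\tilde w$ satisfies
\[
\Prob[\tilde w\leq t]=\E\bigg[\sum_{j\geq1}w_j\Ind\{w_j\leq t\}\bigg]=-t^2\,\frac{d^+}{dt}\,\frac{C(t)}{t}\geq-t^2\,\frac{d^+}{dt}\,\frac{C^{\Dir}(t)}{t}.
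\]
The right side is the distribution function of a size-biased pick from $W^{\Dir}$, whose law is $\Be(1,\theta)$. The last assertion follows from $\Prob[K_{n+1}=K_n+1]=\E[(1-\tilde w)^n]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
(a) Let $s=\sigma+2\pi\mathrm{i}/\log2$. Since the Gamma function has no zeros, we can fix $\sigma\in(0,1)$ so small that
\begin{equation}\label{eq:gamma}
|s\,\Gamma(1-s)|>\sigma\,\Gamma(1-\sigma).
\end{equation}
Let $v\sim\Be(c,c)$ with $c>1$. For $z\in\{\sigma,s\}$ put $g(v)=1-(1-v)^z$ and $h(v)=v^z/g(v)$, and note that $|g(v)|\geq1-(1-v)^\sigma\geq\sigma v$. The expectation $\E[\sum_jw_j^z]$ converges absolutely for both identical and independent length variables, and the first value minus the second is
\[
R_c(z)=\E[h(v)]-\frac{\E[h(v)g(v)]}{\E[g(v)]}.
\]
Suppose that $\E[K_n]$ is at least as large for identical as for independent length variables, for every $n$. Taking $n$ to be Poisson with mean $x$, the corresponding difference $\Delta(x)$ of the values of $\E[\sum_j(1-e^{-xw_j})]$ is non-negative. As $\int_0^\infty x^{-z-1}(1-e^{-xw})\,dx=w^z\Gamma(1-z)/z$, we get
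\begin{equation}\label{eq:pos}
\bigg|\frac{\Gamma(1-s)}{s}R_c(s)\bigg|=\bigg|\int_0^\infty x^{-s-1}\Delta(x)\,dx\bigg|\leq\frac{\Gamma(1-\sigma)}{\sigma}R_c(\sigma).
\end{equation}
Both $g$ and $h$ differ from their first-order Taylor polynomials at $1/2$ by $O((v-1/2)^2/v)$, uniformly on $(0,1)$. As $c\to\infty$ we have $\Var(v)\sim1/(8c)$, $\E[|v-1/2|^k]=O(c^{-k/2})$ and $\E[v^{-k}]=O(1)$ for each fixed $k$. Therefore
\[
\frac{R_c(z)}{\Var(v)}\longrightarrow-\frac{\dot h(1/2)\,\dot g(1/2)}{g(1/2)}=z^2\,\frac{4y^2(2y-1)}{(1-y)^3},\qquad y=2^{-z}.
\]
For both values of $z$ we have $y=2^{-\sigma}\in(1/2,1)$. If \eqref{eq:pos} held for arbitrarily large $c$, the limit would give $|s\Gamma(1-s)|\leq\sigma\Gamma(1-\sigma)$, contradicting \eqref{eq:gamma}.

(b) Choose a polynomial $g$ with $|g|\leq1/2$ on $[0,1]$ that is orthogonal in $L^2(\nu_0)$ to $1$ and $v^2$, but not to $v$. Let $\nu$ equal $(1+g)\nu_0$ or $(1-g)\nu_0$, each with probability $1/2$, and let the length variables be conditionally i.i.d.\ from $\nu$. Their marginal law is $\nu_0$, and summing a geometric series gives
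\[
\Prob[K_2=1]=\E\bigg[\frac{\int v^2\,\nu(dv)}{\int(2v-v^2)\,\nu(dv)}\bigg].
\]
The numerator is constant and the denominator is not. By Jensen's inequality, this probability strictly exceeds its value for $\nu=\nu_0$.

(c) In each of the two models the joint law of $\Pi$ and $(\theta S_j)_{j\geq0}$ does not depend on $\theta$. Hence neither does
\[
U(s)=\E\bigg[\sum_{j:\,r_j=1}e^{-s\theta S_{j-1}}\bigg],\qquad s>0 .
\]
Every index drawn from the diffuse part of $\nu$ has rank one, and at most two other indices do. Conditioning on $\nu$ gives
\[
U(s)=\frac12\,\E\bigg[\frac{1}{\int\{1-(1-v)^{s\theta}\}\,\nu(dv)}\bigg]+O(1),
\]
where the denominator is at least $s/\{2(1+s)\}$. By bounded convergence, as $s\to0$,
\[
sU^{(1)}(s)\to\E\bigg[\frac{1}{1+e_1}\bigg],\qquad sU^{(2)}(s)\to\E\bigg[\frac{1}{1+(e_1+e_2)/2}\bigg],
\]
with $e_1,e_2$ independent standard exponential variables. The first limit is larger, by strict convexity. Fix $s\in(0,1)$ with $U^{(1)}(s)>U^{(2)}(s)$, and put $t=s/(1+s)$. It suffices to prove that, in each model,
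\begin{equation}\label{eq:limit}
\frac{\theta+1}{(1-t)^{\theta+1}}\,\E\bigg[\sum_{j\geq1}(w_j-t)_+\bigg]\longrightarrow U(s),\qquad\theta\to\infty,
\end{equation}
for then $C^{(1)}(t)<C^{(2)}(t)$ for all large $\theta$.

Given $\Pi$, an index $j$ of rank one has $v_j$ independent of $S_{j-1}$. Conditionally on $\theta S_{j-1}=y$, its contribution to the left side of \eqref{eq:limit} is $e^{-y/\theta}\{1-s(e^{y/\theta}-1)\}_+^{\theta+1}$. This is at most $e^{-sy}$ and tends to $e^{-sy}$, so the indices of rank one contribute $U(s)$ in the limit.

If $r_j\geq2$ and $w_j>t$, then $v_j(1-v_j)>t$, which forces $v_j>t/(1-t)=s$. Also, the first index $i$ of the block of $j$ must satisfy $S_{i-1}\leq\log(1/t)$. For the $l$th index $i$ of rank one, $S_{i-1}$ is at least a sum of $l-1$ independent exponential variables of rate $\theta$. The expected number of indices of rank one with $S_{i-1}\leq\log(1/t)$ is thus at most $1+\theta\log(1/t)$. As the weights in a block sum to at most one,
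\[
\E\bigg[\sum_{j:\,r_j\geq2}(w_j-t)_+\bigg]\leq\{1+\theta\log(1/t)\}(1-s)^\theta .
\]
This is negligible in \eqref{eq:limit} because $s>t$.

(d) Let $j_n=\lfloor(\theta/2)\log n\rfloor$. For the Dirichlet process $K_n/\log n\to\theta$ almost surely \citep{KH73}, so $\Prob[K_n\leq j_n]\to0$. For $0\leq\beta<\infty$, the law of large numbers gives $S_j/j\to M=-\int\log(1-v)\,\nu(dv)$. With positive probability $\nu$ gives mass more than $1/2$ to $\{v:-\log(1-v)>4/\theta\}$, so $\Prob[M>2/\theta]>0$. On this event $ne^{-S_{j_n}}\to0$. Considering the event that the whole sample falls on the first $j_n$ atoms, we conclude that
\[
\liminf_{n\to\infty}\Prob[K_n\leq j_n]\geq\liminf_{n\to\infty}\E\big[(1-e^{-S_{j_n}})^n\big]\geq\Prob[M>2/\theta]>0 .\qedhere
\]
\end{proof}

\end{document}
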